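# Diminishing returns to prediction in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two features can be nearly useless for prediction apart and very useful together. We show that this never happens to the states of linear recurrent networks driven by one scalar stationary input with a log-integrable spectrum. Measured by Gaussian predictive information, two such networks know at most the sum of what each knows about the future, even when they have independent internal noise of arbitrary covariance. Without noise, this information is a submodular function of the recurrent eigenvalues. For spectra with finite dynamic range $\kappa$, a network grown greedily therefore reaches a fraction arbitrarily close to $1-1/e$ of the global optimum, using at most one extra node. For predictive capacity, a second greedy rule comes within a factor $O(1+\ln\kappa)$ of the best linear network and, for Gaussian input, of the best nonlinear network with a linear readout.

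---

A good predictor need not be made of good parts. A sensor that says nothing about the future can become valuable once it is used to cancel the error of another. Such synergy [1] is why features usually cannot be chosen one at a time. It seems especially likely in a reservoir, whose nodes are strongly correlated and whose readout relies on cancellations between them.

Marzen [2] defined the predictive capacity of a recurrent network as a counterpart to memory capacity [3], and showed that the two favor very different weights. She also found that one optimized node did remarkably well on several inputs, and she asked for better objective functions and for ways to optimize reservoirs. What do single nodes tell us about a large network, and can near-optimal recurrent weights be found with any guarantee?

Ref. [4] bounded the capacity of any $N$-node network by $N$ times the peak of the input spectrum. Ref. [5] built low-order predictors by Hankel-norm approximation and bounded their distance from the Wiener filter. Ref. [6] solved the Gaussian past–future information bottleneck, but its encoders need not be realizable by a recurrence [7]. Greedy feature selection has guarantees when features are conditionally independent [8] or well conditioned [9], and reservoir nodes are generally neither. Greedy pole selection has been used to approximate a single function [10].

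The closest results to ours concern delay lines and Toeplitz determinants. For delay lines, diminishing returns is the concavity of block entropy [11]. Ref. [12] studied the entropy function that appears below as the value of one node. Its monotonicity under Schur's algorithm is the counterpart of our Theorem 2 for a node added to a delay line. Ref. [13] gave a Borodin–Okounkov formula for the determinant in that theorem.

We treat arbitrary stable recurrent weights and allow noise inside the recurrence. We find that linear networks are never synergistic about the future of their input, and we bound their redundancy from below by running one of them backward in time. We then derive guarantees for greedy reservoir design that are relative to the global optimum and do not deteriorate with network size. To our knowledge, these are the first such guarantees.

## I. Model

The input $s(n)$ is real, scalar and stationary, with zero mean and unit variance. We view its spectral density $S$ as a function on the unit circle, with normalized arc length $dm$, and assume that $\ln S$ is integrable. Then $S=|h|^2$, where $h(z)=\sum_{k\ge0}h_kz^k$ is the real minimum-phase (outer) factor. When $S$ is bounded above and away from zero, its *dynamic range* $\kappa=S_{\max}/S_{\min}$ is finite.

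The network evolves as
$$x(n+1)=Wx(n)+s(n)v+\xi(n).\tag{1}$$
Here $W$ is real with spectral radius below $1$, and need not be diagonalizable. The white noise $\xi$ is independent of the input and has any covariance $Q\succeq0$.

Let $C$ be the covariance of $x(n)$. Linear regression on $x(n)$ lowers the covariance of the future $(s(n),s(n+1),\dots)$ from $\Sigma$ to $\Sigma_x$. The predictive capacity of Ref. [2] is
$$PC=\operatorname{tr}(\Sigma-\Sigma_x).$$
Let $C^F$ be the covariance of $x(n)$ that remains after regression on the future. The *Gaussian predictive information* is
$$I(x)=\tfrac12\ln\frac{\det C}{\det C^F},\tag{2}$$
with determinants taken on the range of $C$.

For Gaussian input and noise, $I$ is the mutual information between state and future [14]. For other inputs, such as those from hidden Markov models, it measures what linear readouts can do. It depends only on second moments, so we may assume Gaussianity when reasoning about it.

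If $\kappa<\infty$, then $2I=\ln\det(\Sigma\Sigma_x^{-1})$, and both operators lie between $S_{\min}$ and $S_{\max}$. Integrating the derivative of $\ln\det$ along the segment from $\Sigma_x$ to $\Sigma$ gives
$$2S_{\min}I\le PC\le 2S_{\max}I.\tag{3}$$

## II. Results

Consider two networks with the same input. Let $\tilde x_2$ be the state that the second would reach if it read the future backward, ending at $s(n)$. That is, $\tilde x_2=\sum_{k\ge0}W_2^kv_2\,s(n+k)$ plus an independent copy of its accumulated noise.

**Theorem 1 (no synergy).** *For any two networks of the form (1) with independent noises,*
$$I(x_1,x_2)\le I(x_1)+I(x_2)-I[x_1;\tilde x_2],\tag{4}$$
*where $I[x_1;\tilde x_2]\ge0$ is the Gaussian mutual information between the two states. Equality holds if both networks are noiseless and share no eigenvalue.*

The proof is in Appendices A and B. By induction, a population of such networks with independent noises knows at most the sum of what its members know.

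Recurrence is essential here. For input with autocorrelation $R(t)=a^{|t|}$, the feature $f=s(n-2)-a\,s(n-1)$ is uncorrelated with the future, and $f+\epsilon s(n-1)$ nearly so. Together they give $s(n-1)$, and hence all the predictive information.

The objective matters too. Let $R(1)=-1/25$ and $R(3)=R(4)=1/5$, with $R=0$ at other positive lags. One node with $W=0$ has $PC=51/625$, while a two-node delay line has $103/624$, which is more than twice as much. By continuity, two nodes with distinct weights near zero are synergistic for $PC$.

Without noise we can say more. A noiseless network is described by the multiset $D$ of eigenvalues of $W$ on the span of $v,Wv,\dots$. Every finite multiset in the unit disk that is closed under conjugation arises in this way. We write $D+E$ for the union with multiplicities. For $|d|<1$, set
$$\langle g\rangle_d=\int g\,\frac{1-|d|^2}{|1-\bar dz|^2}\,dm,\qquad \iota(d)=\tfrac12\big(\ln\langle S\rangle_d-\langle\ln S\rangle_d\big).$$
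For real $d$, this is the predictive information of a single node with weight $d$.

**Theorem 2 (diminishing returns).** *For noiseless networks, $I$ depends only on $D$. It extends to all finite multisets in the disk, with $I(\emptyset)=0$ and $I(\{d\})=\iota(d)$, and whenever $D\subseteq D'$,*
$$0\le I(D'+E)-I(D'\,)\le I(D+E)-I(D).\tag{5}$$

Single nodes therefore control the whole network, from above and from below.

**Corollary 3.** *(a) A network with eigenvalues $d_1,\dots,d_N$, noisy or not, satisfies*
$$I\le\sum_j\iota(d_j),\qquad PC\le S_{\max}\sum_j\big(1-e^{-2\iota(d_j)}\big),\tag{6}$$
*where the second inequality assumes that $S$ is bounded.*

*(b) Suppose that $R(t)=\sum_\lambda A(\lambda)\lambda^{|t|}$ has $L$ terms, with $|\lambda|<1$, and that $S>0$ everywhere. Let $I_\infty$ be the Gaussian information between the whole past and the future. For each $N\le L$, some network with $N$ or $N+1$ nodes has $I\ge (N/L)I_\infty$. If every $\lambda$ is real and every $A(\lambda)>0$, then $N$ nodes suffice.*

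For linear networks, Eq. (6) strictly improves the bound $PC\le NS_{\max}$ of Ref. [4]. If $S$ is continuous and positive, then $\iota(d)\to0$ as $|d|\to1$. The collapse of prediction seen in Ref. [2] as $W\to1$ thus occurs at any fixed size when all eigenvalues approach the unit circle.

Both statements about $I$ are sharp. For $S=(1-a^2)/|1-az^L|^2$, which has $L$ terms,
$$\iota(d)=\tfrac12\ln\frac{1-a^2|d|^{2L}}{1-a^2}\le\iota(0).$$
A delay line with $N\le L$ nodes attains $N\iota(0)$, and $I_\infty=L\iota(0)$. So the best single node gets exactly $1/L$ of the total here, and the near-optimality of one node cannot hold for all inputs.

We now turn to optimization. Call a real eigenvalue or a conjugate pair a *block*. A block costs one or two nodes. Fix $0<\alpha\le1$. Starting from the empty network, repeatedly add a block whose gain per node is at least $\alpha$ times the supremum over all blocks. We call the result *$\alpha$-greedy*. Each step is a search over one point of the disk, and earlier choices are never revised.

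**Theorem 4 (greedy growth).** *Suppose that $\iota$ is bounded, as it is when $\kappa<\infty$. Let $G$ be $\alpha$-greedy for $I$, with $M\ge1$ nodes. Then for every $N$-node network $x$ of the form (1),*
$$I(G)\ge\big(1-e^{-\alpha M/N}\big)I(x).\tag{7}$$
*Moreover, for every linear function $Y$ of the future, the mean-squared errors of the best linear readouts satisfy*
$$\mathrm{MSE}_G(Y)\le\exp\Big(\frac{2N\,I(G)}{\alpha M}\Big)\,\mathrm{MSE}_x(Y).\tag{8}$$

The proof is in Appendix C. Stopping at $M=N$ or $N+1$, with $\alpha$ near $1$, gives $63\%$ of the global optimum. This fraction does not depend on the spectrum or on $N$.

In Eq. (8), the competitor may be tuned to the particular target $Y$. When $I_\infty$ is finite, a greedy reservoir with at least $2NI_\infty/(\alpha\epsilon)$ nodes is within a factor $e^\epsilon$ of every specialized $N$-node reservoir, on all linear forecasting tasks at once.

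Finally, we return to predictive capacity. Eqs. (3) and (7) already give a guarantee for $PC$, with an extra loss of $\kappa$. Since $\kappa$ can be very large, we change the objective to
$$\Psi(D)=\int_0^\infty I_{S+t}(D)\,dt,\tag{9}$$
where $I_{S+t}$ is computed after adding white noise of variance $t$ to the input. Then $\Psi$ inherits Eq. (5). A closed form is given in Eq. (14).

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Hankel matrix $(h_{k+l+1})_{k,l\ge0}$. Here $\sigma_i$ means the distance in operator norm to the operators of rank below $i$.

**Theorem 5 (predictive capacity).** *Let $\kappa<\infty$, and let $G$ be $\alpha$-greedy for $\Psi$, with $M$ nodes. For every $N$,*
$$PC(G)\ge\frac{1-e^{-\alpha M/(2N)}}{16e\,(3+\ln\kappa)}\sum_{i=1}^N\sigma_i^2.\tag{10}$$
*The sum is an upper bound on $PC$ for every linear $N$-node network. For Gaussian input, it also bounds $PC$ for every $N$-dimensional square-integrable state that is a function of past inputs and independent noise.*

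The last class includes nonlinear reservoirs with linear readouts. Appendix D gives the proof. It also shows that, for $M\le 2N$, the factor $\ln\kappa$ in Eq. (10) cannot be replaced by $o(\ln\kappa/\ln\ln\kappa)$.

## III. Discussion

Optimizing recurrent weights is a nonconvex problem, but for prediction it has a simple structure. Adding eigenvalues amounts to passing the old features through an all-pass filter, which a stationary input cannot detect at second order, and then supplying new ones. As a result, a node never adds more to a larger noiseless network than to a smaller one contained in it.

Theorem 1 also supplies a test. Suppose that two fully observed sensors are synergistic about the future of a scalar Gaussian signal with a log-integrable spectrum. Then they cannot both be linear networks with independent Gaussian noise.

Our results assume a scalar input whose spectrum is known. With noise we have proved Eq. (4), but not the stronger Eq. (5). The constant in Eq. (10) is conservative. We do not know whether an efficient method can beat $1-1/e$ for $I$, or whether the logarithm can be avoided for $PC$ when the comparison is only with linear networks.

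## Appendix A: Derivation of diminishing returns without noise

Identify the variable $\sum_kf_ks(n-1-k)$ with $f(z)=\sum_kf_kz^k$. Its variance is $\|f\|_S^2=\int|f|^2S\,dm$. Past inputs correspond to nonnegative powers of $z$, and future inputs to negative powers.

Let $H^2$ and $H^2_-$ be the corresponding subspaces of $L^2(dm)$, with projections $P_+$ and $P_-$. Since $h$ is outer, multiplication by $\bar h$ maps the future isometrically onto $H^2_-$. The variance of $f$ after regression on the future is therefore $\|P_+(\bar hf)\|^2$.

Define
$$k_d=\frac{\sqrt{1-|d|^2}}{1-\bar dz},\qquad B_D=\prod_{d\in D}\frac{z-d}{1-\bar dz},\qquad K_D=\Big\{\frac{p(z)}{\prod_{d\in D}(1-\bar dz)}:\deg p<|D|\Big\}.$$
The readouts $c^\top(1-zW)^{-1}v$ of a noiseless network span $K_D$. We use the standard facts [15] that $|B_D|=1$ on the circle and
$$K_D=H^2\ominus B_DH^2,\qquad K_{D+E}=K_E\oplus B_EK_D.\tag{11}$$
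In particular, the functions $\chi_j=B_{\{d_1,\dots,d_{j-1}\}}k_{d_j}$ form an orthonormal basis of $K_D$.

In this basis, $C$ is the matrix of $T_D(S)$, the compression of multiplication by $S$ to $K_D$. The map $f\mapsto P_+(\bar hf)$ preserves every space $K_D$, so it is triangular, with diagonal entries $\overline{h(d_j)}$. Since $\ln|h(d)|^2=\langle\ln S\rangle_d$,
$$2I(D)=\ln\det T_D(S)-\sum_{d\in D}\langle\ln S\rangle_d.\tag{12}$$
We take this as the definition of $I$ for general multisets.

**Proof of Theorem 2.** A ratio of consecutive Gram determinants is a squared distance, so
$$I(D+\{d\})-I(D)=\ln\frac{\operatorname{dist}_S(B_Dk_d,K_D)}{|h(d)|}.$$
Because $\bar B_DK_D\subset H^2_-$, the distance is at least $\|P_+(\bar hk_d)\|=|h(d)|$. So the gain is nonnegative.

Now let $D'=D+E'$. Multiplication by $B_{E'}$ preserves $\|\cdot\|_S$. It sends $B_Dk_d$ to $B_{D'}k_d$, and it sends $K_D$ into $K_{D'}$ by Eq. (11). The distance for $D'$ is therefore at most the distance for $D$. Adding the elements of $E$ one at a time gives Eq. (5). ∎

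**Equality in Theorem 1.** Noiseless networks with disjoint multisets $D$ and $E$ together span $K_{D+E}$. Multiplication by $\bar B_E$ carries this space to $\bar B_EK_E\oplus K_D$, and it preserves the inner products of both $dm$ and $S\,dm$.

Since $E$ is closed under conjugation, $\bar B_EK_E=\{z^{-1}f(1/z):f\in K_E\}$. This is the space spanned by $\tilde x_2$. Hence
$$2I[x_1;\tilde x_2]=\ln\det T_D(S)+\ln\det T_E(S)-\ln\det T_{D+E}(S),$$
and Eq. (12) gives equality in Eq. (4). ∎

**Proof of Corollary 3.** (a) Independent noise cannot increase $I$ or $PC$, and $\iota\ge0$, so it suffices to treat a noiseless network with multiset $D$. The first bound follows from Eq. (5).

For the second, apply Gram–Schmidt in $\|\cdot\|_S$ to the $\chi_j$, obtaining $\phi_j$. Then $PC=\sum_j\|P_-(S\phi_j)\|^2$. Since $P_-(S\phi_j)=P_-(hP_-(\bar h\phi_j))$,
$$\|P_-(S\phi_j)\|^2\le S_{\max}\big(1-\|P_+(\bar h\phi_j)\|^2\big).$$
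By triangularity, the component of $P_+(\bar h\phi_j)$ along $\chi_j$ has modulus $e^{-g_j}$, where $g_j\le\iota(d_j)$ is the gain from adding $d_j$. This proves Eq. (6).

(b) Here $h=p/q$, where $p$ and $q$ are real polynomials of degree at most $L$ with no zeros in the closed disk. The Wiener forecast of $s(n+k)$ is $P_+(z^{-k-1}h)/h$, which has the form $r/p$ with $\deg r<L$.

Write $p\propto\prod_{d\in D^*}(1-\bar dz)$, padding $D^*$ with zeros to size $L$. Then $K_{D^*}$ contains every Wiener forecast, so $I(D^*)=I_\infty$. Add the blocks of $D^*$ in turn, always taking the remaining one with the largest gain per node. These rates are nonincreasing by Eq. (5). Hence an initial segment with $N'$ nodes has $I\ge(N'/L)I_\infty$, and some segment has $N'\in\{N,N+1\}$.

For real $\lambda$ and positive $A(\lambda)$, put $y=-\big(\frac{1-z}{1+z}\big)^2$ and $r_\lambda=\frac{1-\lambda}{1+\lambda}$. Then
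$$S=(1+y)\sum_\lambda\frac{A(\lambda)r_\lambda}{r_\lambda^2+y}.$$
This vanishes only at negative $y$, where $z$ is real. So every block of $D^*$ is a single node. ∎

## Appendix B: Derivation of the redundancy bound with noise

**Reduction to a finite Hankel matrix.** Let $O=[v,Wv,W^2v,\dots]$ and $\Delta=\sum_kW^kQ(W^\top)^k$. By Appendix A,
$$C^F=h(W)OO^\top h(W)^\top+\Delta.$$
Since $h(W)$ is invertible and preserves the range of $O$, the matrices $C$ and $C^F$ have the same kernel. Since $S>0$ almost everywhere, the kernel of the covariance of $(x_1,\tilde x_2)$ is the sum of the two separate kernels. If we replace each $Q$ by $Q+\epsilon\mathbf 1$, the vanishing factors in each determinant ratio therefore cancel, and every term of Eq. (4) converges as $\epsilon\to0$. So assume $Q\succ0$.

All terms are then continuous under $L^1$ convergence of both $S$ and $\ln S$. Truncate $S$ above and below, and take Fejér means of $1/S$. This reduces the problem to $h=1/p$, where $p$ is a real polynomial with no zeros in the closed disk.

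Let $Z$ be the shift on $\ell^2\cong H^2$, and let $T_f$ denote multiplication by $f$. Write the past $(s(n-1),s(n-2),\dots)$ as $T_h\eta$ and the future as $T_h\tilde\eta$. The precision operator of the input has symbol $|p|^2$. Its two diagonal blocks are $T_p^\top T_p$, and its off-diagonal block is Hankel with finitely many nonzero entries. So $(\eta,\tilde\eta)$ has precision
$$\Pi=\begin{pmatrix}1&\Gamma\\ \Gamma&1\end{pmatrix},$$
where $\Gamma$ is a real Hankel matrix with finitely many nonzero entries and $\|\Gamma\|<1$. We have used that $T_f^\top\Gamma=\Gamma T_f$ for Hankel $\Gamma$ and $f$ with real coefficients.

The whitened state $\Delta^{-1/2}x$ equals $\Lambda\eta$ plus unit white noise, where $\Lambda=\Delta^{-1/2}OT_h$. Put $J=\Lambda^\top\Lambda$. We have $\Lambda Z=(\Delta^{-1/2}W\Delta^{1/2})\Lambda$, and the matrix in parentheses is a contraction because $W\Delta W^\top\preceq\Delta$. Hence
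$$Z^\top JZ\preceq J.$$
This is the only way in which recurrence enters.

The joint network has $J=J_1+J_2$. Set
$$U_i=(1+J_i)^{-1},\qquad U_{12}=(1+J_1+J_2)^{-1},\qquad \varphi(U,U')=\ln\det(1-U\Gamma U'\Gamma).$$
All determinants here are of finite-rank perturbations of the identity. The whitened covariance of $(x_1,\tilde x_2)$ has determinant
$$\frac{\det\big(\Pi+(J_1\oplus J_2)\big)}{\det\Pi}=\det(1+J_1)\det(1+J_2)\,e^{\varphi(U_1,U_2)-\varphi(1,1)}.$$
Setting one $J_i$ to zero gives the marginals. Given the future, $\eta$ is white, so the whitened $C^F$ has determinant $\det(1+J)$. It follows that
$$\begin{aligned}2I(x_i)&=\varphi(U_i,1)-\varphi(1,1),\\ 2I(x_1,x_2)&=\varphi(U_{12},1)-\varphi(1,1),\\ 2I[x_1;\tilde x_2]&=\varphi(U_1,1)+\varphi(U_2,1)-\varphi(U_1,U_2)-\varphi(1,1).\end{aligned}$$
So Eq. (4) is equivalent to
$$\varphi(U_{12},1)\le\varphi(U_1,U_2).\tag{13}$$

We need two lemmas. For a row $a=(a_i)$ of functions, write $T_a$ for the row of operators $(T_{a_i})$.

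**Lemma B1.** *There are finite rows $a,b$ of bounded analytic functions with real coefficients such that $U_1=T_aT_a^\top$ and $U_2=T_bT_b^\top$. The row $c=(a_ib_j)_{i,j}$ satisfies $T_cT_c^\top\preceq U_{12}$.*

*Proof.* The inequality $Z^\top U_1^{-1}Z\preceq U_1^{-1}$ says that $U_1^{-1/2}ZU_1^{1/2}$ is a contraction. So is its transpose, which gives $ZU_1Z^\top\preceq U_1$. The difference has finite rank, so write
$$U_1-ZU_1Z^\top=\sum_ia_ia_i^\top.$$
Conjugating by $Z^k$ and summing over $k$ gives $U_1=T_aT_a^\top$.

Since $U_1\preceq1$, we have $\sum_i|a_i|^2\le1$ on the circle. Since $1-U_1$ has finite rank,
$$\sum_i\|a_i\|^2=\operatorname{tr}(U_1-ZU_1Z^\top)=\operatorname{tr}(1-ZZ^\top)=1.$$
Thus $a(z)$ is a unit vector almost everywhere on the circle. Construct $b$ in the same way.

Take any $f_{ij}\in H^2$, and put $f=\sum_{ij}a_ib_jf_{ij}$. As $T_a^\top U_1^{-1}T_a\preceq1$, and likewise for $b$,
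$$\langle f,(1+J_1+J_2)f\rangle\le\sum_i\Big\|\sum_jb_jf_{ij}\Big\|^2+\sum_j\Big\|\sum_ia_if_{ij}\Big\|^2-\|f\|^2.$$
At each point of the circle, choose orthonormal coordinates in which $a$ and $b$ are the first basis vectors. The integrand on the right is then the sum of $|f_{ij}|^2$ over the first row and first column, with the corner counted once. So the right side is at most $\sum_{ij}\|f_{ij}\|^2$. This says that $U_{12}^{-1/2}T_c$ is a contraction, as claimed. ∎

**Lemma B2.** *Let $\gamma_0,\gamma_1,\dots$ be real matrices of one shape, finitely many of them nonzero. Let $\hat\gamma_k$ list the entries of $\gamma_k$ in a single row. Put $\mathsf H=(\gamma_{k+l})_{k,l\ge0}$ and $\mathsf R=(\hat\gamma_{k+l})_{k,l\ge0}$. If $\|\mathsf R\|<1$, then*
$$\det(1-\mathsf R\mathsf R^\top)\le\det(1-\mathsf H\mathsf H^\top).$$

*Proof.* Call these determinants $\delta(\mathsf R)$ and $\delta(\mathsf H)$. A prime denotes deletion of the first block row, which leaves the Hankel matrix of $\gamma_1,\gamma_2,\dots$. By induction, it suffices to show that
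$$\delta(\mathsf R)/\delta(\mathsf R')\le\delta(\mathsf H)/\delta(\mathsf H').$$
We use the maximum-entropy symbol of $\mathsf R$ [16], whose construction we include.

Let $X=1-\mathsf R\mathsf R^\top$, $q=X^{-1}e_0$ and $y=\mathsf R^\top q$. View $q$ and $y$ as polynomials. By Cramer's rule, $\delta(\mathsf R)/\delta(\mathsf R')=1/q_0$.

Deleting the first row of $\mathsf R$ has the same effect as deleting its first block column, so $Z^\top XZ\succeq X$. If $q=(z-\beta)r$, then $q$ is $X$-orthogonal to $zr$, and
$$|\beta|^2\|r\|_X^2=\|q\|_X^2+\|zr\|_X^2>\|r\|_X^2.$$
Hence $q$ has no zeros in the closed disk. For $j\ge0$, the Hankel structure gives
$$\langle q,Z^jq\rangle-\langle y,Z^jy\rangle=\langle Z^jq,Xq\rangle=q_0\delta_{j0}.$$
Thus $|q|^2-|y|^2=q_0$ on the circle.

Define $\Phi(z)=y(z)^\top/q(1/z)$. The difference $y(z)^\top-q(1/z)\sum_k\hat\gamma_kz^k$ contains only negative powers, and this remains true after division by $q(1/z)$. So $\Phi$ has Fourier coefficients $\hat\gamma_k$ for $k\ge0$. Also $1-|\Phi|^2=q_0/|q|^2$, whence
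$$\int\ln(1-|\Phi|^2)\,dm=-\ln q_0.$$

Now fold $\Phi$ back into a matrix. Then $\mathsf H$ consists of some of the columns of $(\Phi_{k+l})_{k\ge0,\,l\in\mathbb Z}$. Therefore $1-\mathsf H\mathsf H^\top$ dominates the block Toeplitz operator with the uniformly positive symbol $1-\Phi\Phi^*$.

We use the matrix Szegő formula [17]. For a bounded, uniformly positive symbol $\Omega$, the Schur complement of the Toeplitz operator onto its first block has determinant $\exp\int\ln\det\Omega\,dm$. Schur complements are monotone, so
$$\ln\frac{\delta(\mathsf H)}{\delta(\mathsf H')}\ge\int\ln\det(1-\Phi\Phi^*)\,dm\ge\int\ln(1-\operatorname{tr}\Phi\Phi^*)\,dm=-\ln q_0.\qquad∎$$

**Proof of Theorem 1.** Each $\Gamma T_{a_ib_j}=T_{b_j}^\top\Gamma T_{a_i}$ is Hankel with finitely many nonzero entries. Arranged in a row, these matrices form $\mathsf R=\Gamma T_c$. Arranged in an array, they form $\mathsf H=T_b^\top\Gamma T_a$. After reordering indices, this is the situation of Lemma B2, and $\|\mathsf R\|\le\|\Gamma\|<1$. The two lemmas give
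$$\det(1-\Gamma U_{12}\Gamma)\le\det(1-\mathsf R\mathsf R^\top)\le\det(1-\mathsf H\mathsf H^\top)=\det(1-U_1\Gamma U_2\Gamma),$$
which is Eq. (13). ∎

## Appendix C: Derivation of the greedy guarantees

We follow the argument of Ref. [18]. We may take the competitor to be noiseless, with multiset $D$ of size at most $N$. Let $r(G)$ be the supremum of the gain per node available at $G$. By Eq. (5),
$$I(D)\le I(G+D)\le I(G)+N\,r(G).$$
A step that adds $c$ nodes gains at least $\alpha c\,r(G)$. It therefore multiplies the positive part of $I(D)-I(G)$ by at most $e^{-\alpha c/N}$. This proves Eq. (7). Only Eq. (5) was used, so the same bound holds for $\Psi$.

Since $r$ never increases during growth, $I(G)\ge\alpha M\,r(G)$. As $Y$ is a function of the future, the chain rule and data processing give
$$\tfrac12\ln\frac{\mathrm{MSE}_G(Y)}{\mathrm{MSE}_{G+D}(Y)}\le I(G+D)-I(G)\le\frac{N\,I(G)}{\alpha M}.$$
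Finally, $\mathrm{MSE}_{G+D}\le\mathrm{MSE}_D$, which proves Eq. (8). ∎

## Appendix D: Derivation of the bounds for $PC$

**The upper bound.** In either case of Theorem 5, the error of the Wiener forecast $\hat s(n+k)$ is uncorrelated with the state. So $PC=\sum_k\|P_x\hat s(n+k)\|^2$, where $P_x$ projects onto the span of the centered state and has rank at most $N$. In the basis of past innovations, the forecasts are the rows of $(h_{k+l+1})$. Ky Fan's maximum principle gives $PC\le\sum_{i\le N}\sigma_i^2$.

For the lower bound, let $dA$ be normalized area on the disk. For $f\in H^2$, define $H_f\phi=P_-(\bar f\phi)$ and
$$V_f(d)=\|H_fk_d\|^2=\langle|f|^2\rangle_d-|f(d)|^2,\qquad \Theta_f(D)=\big\|H_f|_{K_D}\big\|_{HS}^2.$$
Write $u=\sqrt S=g+\bar g$ with $g\in H^2$.

**Step 1: $PC\ge\Psi\ge\Theta_g$.** Let $e_i$ be an orthonormal eigenbasis of $T_D(S)$, with eigenvalues $\mu_i=\int S|e_i|^2dm$. Note that $\sum_i|e_i|^2=\sum_{d\in D}|k_d|^2$. Eq. (12) then gives
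$$2I_{S+t}=\sum_i\int\Big(\ln\frac{\mu_i+t}{S+t}+\frac{S-\mu_i}{\mu_i+t}\Big)|e_i|^2\,dm.$$
The integrand is nonnegative, and integrating over $t$ yields
$$2\Psi=\sum_i\int\Big(S\ln\frac S{\mu_i}-S+\mu_i\Big)|e_i|^2\,dm.\tag{14}$$
Ref. [19] studies analogous submodular functions of principal submatrices.

The antiunitary map $\phi\mapsto B_D\bar z\bar\phi$ preserves $K_D$, commutes with real multipliers, and exchanges $H^2_-$ with $B_DH^2$. With $P_D$ the projection onto $K_D$, it follows that
$$2PC=\sum_i\frac{\|(1-P_D)Se_i\|^2}{\mu_i}=\sum_i\int\frac{(S-\mu_i)^2}{\mu_i}|e_i|^2\,dm,$$
$$2\Theta_g=\sum_i\|(1-P_D)ue_i\|^2\le\sum_i\int(u-\sqrt{\mu_i})^2|e_i|^2\,dm.$$
Now use $(\sqrt S-\sqrt\mu)^2\le S\ln(S/\mu)-S+\mu\le(S-\mu)^2/\mu$.

**Step 2: comparison with an area integral.** With $B=B_D$, we claim that
$$\int V_f|B'|^2\,dA\le\Theta_f(D)\le2\int V_f|B'|^2\,dA.\tag{15}$$
This is closely related to the norm equivalence for sub-Bergman spaces [20]. All three terms are continuous in $f\in H^2$, so let $f$ be a polynomial.

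For the left inequality, $\|H_f\|_{HS}^2=\int|f'|^2dA$ and $H_fT_B=H_{f_1}$, where $f_1=P_+(\bar Bf)$. Checking on monomials shows that $f_1'$ is the orthogonal projection of $\bar Bf'$ onto the analytic functions in $L^2(dA)$. Hence
$$\Theta_f=\|H_f\|_{HS}^2-\|H_{f_1}\|_{HS}^2\ge\int|f'|^2(1-|B|^2)\,dA=\int|f'|^2V_B\,dA.$$
Green's formula gives
$$V_f(d)=\int|f'(z)|^2\ln\Big|\frac{1-\bar dz}{z-d}\Big|^2dA(z).$$
The kernel is symmetric, so $\int|f'|^2V_B\,dA=\int V_f|B'|^2\,dA$.

For the right inequality, note that $H_f(B_Ek_d)=P_-(B_EH_fk_d)$. The basis $\chi_j$ therefore gives $\Theta_f(D)\le\sum_{d\in D}V_f(d)$.

For $|c|<1$, let $D_c$ be the multiset of solutions of $B(d)=c$. Multiplication by $\sqrt{1-|c|^2}/(1-\bar cB)$ maps $K_D$ unitarily onto $K_{D_c}$; this is the Crofoot transform [15]. Expand it in powers of $\bar c$, average over the argument of $c$, and keep only the constant term. The average of $\Theta_f(D_c)$ is then at least $(1-|c|^2)\Theta_f(D)$. Consequently,
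$$\tfrac12\Theta_f(D)\le\int\sum_{d\in D_c}V_f(d)\,dA(c)=\int V_f|B'|^2\,dA.$$

**Step 3: $V_h\le2(3+\ln\kappa)V_g$.** Fix $d$ and let $a=\langle u\rangle_d$. The variance of $u$ under $\langle\cdot\rangle_d$ is $2V_g(d)$. For $y\ge\kappa^{-1/2}$,
$$y-1-\ln y\le\big(1+\tfrac12\ln\kappa\big)(y-1)^2.$$
For $y\ge1$ this follows from Taylor's theorem. For $y<1$, the ratio of the left side to $(y-1)^2$ is
$$\int_0^1\frac{(1-\tau)\,d\tau}{(1-\tau+\tau y)^2}\le\frac{\ln(1/y)}{1-y}\le1+\ln(1/y).$$
Taking $y=u/a$ and using $1-e^{-t}\le t$, we find
$$V_h=2V_g+a^2\big(1-e^{2\langle\ln y\rangle_d}\big)\le2V_g+2a^2\langle y-1-\ln y\rangle_d\le2(3+\ln\kappa)V_g.$$

**Step 4: a good multiset exists.** The theorem of Bonsall, with Treil's constant [21], states that every Hankel operator $H:H^2\to H^2_-$ satisfies $\|H\|^2\le4e\sup_d\|Hk_d\|^2$.

If $|D|=j-1$, then $H_hT_{B_D}$ is Hankel and has norm at least $\sigma_j$, because $B_DH^2$ has codimension $j-1$. Adding $d$ raises $\Theta_h$ by $\|H_hT_{B_D}k_d\|^2$. Choosing the points successively gives
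$$\sum_{i\le N}\sigma_i^2\le4e\sup_{|D|=N}\Theta_h(D).$$

**Proof of Theorem 5.** Steps 2, 3 and 1 give
$$\Theta_h(D)\le4(3+\ln\kappa)\,\Theta_g(D)\le4(3+\ln\kappa)\,\Psi(D+\bar D).$$
The multiset $D+\bar D$ describes a real network with $2N$ nodes. Appendix C and Step 1 then give
$$PC(G)\ge\Psi(G)\ge\big(1-e^{-\alpha M/(2N)}\big)\Psi(D+\bar D).$$
Taking the supremum over $D$ and using Step 4 proves Eq. (10). ∎

**The logarithm in Eq. (10) is nearly necessary.** Fix a large $N$ and write $z=e^{i\theta}$. Let $S_0\propto|1+z/2|^{2k}$ have unit integral. For $|\theta|\ge\pi/4$, we have $S_0\le\epsilon:=(k+1)(0.9)^k$. Choose $k=O(\ln N)$ so that $2N\epsilon\le1$.

Obtain $S_j$ from $S_0$ by multiplying by $e^{-32N}$ on the set $\{|\theta|>\pi/2,\ \cos4j\theta<0\}$, which has measure $1/4$. Then $\ln\kappa=O(N)$. The variance lies in $[1/2,1]$, so normalizing it affects only constants.

On $|d|=1-1/N$, the Poisson kernel is at least $1/(2N)$. So there $|h(d)|^2$ is at most $e^{-4}$ times its value for $S_0$. This gives $\sum_{l<N}h_l^2\le e^{-2}$. The first $N$ columns of the Hankel matrix then show that
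$$\sum_{i\le N}\sigma_i^2\ge N\sum_{l\ge N}h_l^2\ge N/3.$$

We claim that, for large $j$, every linear network with at most $2N$ nodes has $PC=O(k)$. Take any sequence of noiseless networks, enlarged so that $|D|=2N$, with $S_j$-orthonormal bases $f_{j,i}$. These functions are bounded in $H^2$ and rational of bounded degree. Along a subsequence, they converge to functions $f_i$, weakly in $H^2$ and locally uniformly off a finite subset of the circle. The weak limit of $S_j$ is at least $S_0/2$, so the $S_0$-Gram matrix of the $f_i$ is at most $2$.

The Wiener forecasts for $S_0$ have total variance at most $k$, since only $k$ of them are nonzero. Hence $\sum_i\|P_-(S_0f_i)\|^2\le2k$.

Let $0\le w\le1$ be continuous, equal to $1$ for $|\theta|\le\pi/4$ and to $0$ for $|\theta|\ge\pi/2$. Then $wS_j=wS_0$. The operator $f\mapsto P_-(wS_0f)$ is compact, because its symbol is continuous. The remainders satisfy $\|(1-w)S_jf_{j,i}\|^2\le\epsilon$ and $\|(1-w)S_0f_i\|^2\le2\epsilon$. Therefore, along the subsequence,
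$$\limsup_j\Big(\sum_i\|P_-(S_jf_{j,i})\|^2\Big)^{1/2}\le\sqrt{2k}+(1+\sqrt2)\sqrt{2N\epsilon},$$
which proves the claim.

For these inputs, $\sum_{i\le N}\sigma_i^2$ exceeds the capacity of every such network by a factor of order at least $N/\ln N$, and hence of order at least $\ln\kappa/\ln\ln\kappa$. ∎
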